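\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Row}{\textsc{Row}}
\newcommand{\Col}{\textsc{Col}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\low}{low}

\title{The sample and memory complexity of minimax learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-distribution learning is a zero-sum game that can be solved with about as many samples as it takes to evaluate a single pair of strategies. We prove that this holds for every zero-sum game. Suppose the payoffs against a mixed strategy can be estimated within $\alpha$ at cost $\alpha^{-2}$, with adversarial errors. We find an $\eps$-equilibrium at cost $\wt{O}(\eps^{-2})$, with logarithmic dependence on the number of actions of one player and no dependence on the other. Among deterministic algorithms, our number of queries is near optimal at every accuracy simultaneously.

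We also show that the weights in the multiplicative weight update need not be stored. We learn a class of VC dimension $d$ on $k$ distributions from $\wt{O}((d+k)\eps^{-2})$ samples while keeping only $\wt{O}(d\eps^{-2})$ examples, in an almost optimal number of passes. We solve $n\times n$ matrix games in time $\wt{O}(n\eps^{-2})$ and space $\wt{O}(\eps^{-2})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In minimax learning, there is a set $\mH$ of hypotheses, a set $[k]$ of objectives and an unknown loss $A:\mH\times[k]\to[0,1]$. We extend $A$ bilinearly to mixed strategies. The goal is to find an \emph{$\eps$-equilibrium}, that is, a distribution $f$ over $\mH$ and a distribution $p$ over $[k]$ with
\[
\gap(f,p):=\max_{i\in[k]}A(f,i)-\inf_{h\in\mH}A(h,p)\le\eps .
\]
Matrix games are the case of finite $\mH$. Multi-distribution learning \cite{BHPQ17,HJZ22} is the case where $\mH$ has VC dimension $d$ and $A(h,i)$ is the error of $h$ on a distribution $\D_i$.

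A seemingly easier task is to \emph{evaluate} a given pair $(f,p)$: estimate $A(f,i)$ for every $i$ and $A(h,p)$ for every $h$, within $\eps$. The multiplicative weight update (MWU) reduces solving to $O(\eps^{-2}\log k)$ evaluations. In multi-distribution learning one evaluation takes $\wt O((d+k)/\eps^2)$ samples, so this gives $\wt O((d+k)/\eps^4)$ \cite{AHZ23}. Peng \cite{Pen24} and Zhang, Zhan, Chen, Du and Lee \cite{ZZC24} showed that the extra $\eps^{-2}$ can be replaced by a sub-polynomial and a polylogarithmic factor, respectively. Both proofs use the structure of i.i.d.\ examples: one sample has to be accurate for exponentially many reweightings of the $k$ distributions at once. Both algorithms also maintain a weight for every distribution. This leaves two questions. Is solving as cheap as evaluating in \emph{every} game? And can it be as cheap in memory?

In this paper, we answer the first question in general, and the second for multi-distribution learning and matrix games. An \emph{evaluation query} with tolerance $\alpha$ submits a mixed strategy of one player, and receives its payoff against each action of the other player within $\pm\alpha$. The errors are adversarial, and the query costs $\alpha^{-2}$.

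\begin{theorem}[Solving reduces to evaluating]
\label{thm:main}
There is a deterministic algorithm that, for any set $\mH$ and any $A:\mH\times[k]\to[0,1]$, finds an $\eps$-equilibrium using evaluation queries of total cost
\[
O\left(\frac{\log k}{\eps^2}\cdot\log^5\Big(2+\frac{\log k}{\eps}\Big)\right).
\]
\end{theorem}

The theorem assumes nothing about $\mH$ or about how the estimates are produced. They may be biased, and they may come from simulation, partial feedback or privatized data.

\begin{corollary}[Sample complexity]
\label{cor:sample}
Fix $\kappa\ge2$ and any sampling model. Suppose that every evaluation query with tolerance $\alpha<1$ can be answered, with failure probability $\delta$, from $C\alpha^{-\kappa}\log(2/\delta)$ fresh samples. Then $C\eps^{-\kappa}\cdot\mathrm{polylog}(k/\eps\delta)$ samples suffice to find an $\eps$-equilibrium with probability $1-\delta$.
\end{corollary}

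The known bound for multi-distribution learning is the case $\kappa=2$, $C=O(d+k\log k)$. Theorem \ref{thm:main} also says that only $\wt O((\alpha/\eps)^2)$ of the queries have tolerance below $\alpha$. For $k\ge\mathrm{poly}(1/\eps)$, no deterministic algorithm does much better at any scale.

\begin{theorem}[Optimality at every accuracy]
\label{thm:lower}
Let $2\eps<\alpha\le1/2$ and $\mH=\mathbb N$. In the worst case, every deterministic algorithm that finds an $\eps$-equilibrium makes at least $\min\{\frac18(\alpha/\eps)^2\ln k,\frac1{12}\sqrt k\}-1$ queries of tolerance less than $\alpha$, even if these queries are answered exactly.
\end{theorem}

We next consider memory. A classifier can be tested on $k$ distributions one at a time, with no record kept for any of them. We show that it can be learned in the same way. As in continual learning \cite{CPP22}, the learner makes sequential passes over $\D_1,\ldots,\D_k$.

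\begin{theorem}[Multi-distribution learning in small memory]
\label{thm:memory}
Fix any constant $c>0$. There is an $(\eps,\delta)$-multi-distribution learner that draws $\wt O((d+k)/\eps^2)$ samples in $\wt O(\eps^{-1-c})$ passes. It outputs a mixture of $\wt O(\eps^{-1-c})$ hypotheses, and otherwise stores only $\wt O(d/\eps^2)$ examples and numbers.

Conversely, let $\eps<1/100$. For some class of VC dimension at most $1/\eps$, every $(\eps,1/3)$-learner with at most $1/(25\eps)$ passes needs $\Omega(\eps^3k)-O(\log k)$ bits of memory.
\end{theorem}

Thus the learner stores about as many examples as empirical risk minimization on one distribution. Like the algorithm of \cite{Pen24}, it is not computationally efficient in general. For matrix games, the same method is efficient.

\begin{theorem}[Matrix games in small memory]
\label{thm:games}
Given read-only access to $A\in[0,1]^{n\times n}$, an $\eps$-equilibrium can be found with probability $1-\delta$ in time $\wt O(n/\eps^2)$ and space $\wt O(1/\eps^2)$.
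\end{theorem}

This is the running time of Grigoriadis and Khachiyan \cite{GK95}, whose algorithm uses $\Theta(n)$ space. For $n\ge\mathrm{poly}(1/\eps)$, our space matches the worst-case size of the output \cite{KY15} up to logarithmic factors. The known way to reach this space is to recompute the weights, as Clarkson, Hazan and Woodruff \cite{CHW12} do for linear classification. That takes time $\wt O(n/\eps^4)$, or $\wt O(n/\eps^3)$ for large $n$ if one recomputes lazily as in \cite{BGJ23}.

\subsection{Technical overview: Spending accuracy across time scales}

Our starting point is the pattern of calls in the recursive width reduction of \cite{Pen24}. Once unrolled, that recursion makes roughly $(\alpha/\eps)^2$ calls at accuracy $\alpha$, so few calls are accurate and many are crude. We realize this pattern in two ways.

\paragraph{Evaluate only the changes} Let $p_t$ be the strategy of MWU. To best respond, we need $A(\cdot,p_t)$ within $\eps$ in each of $T\approx\eps^{-2}$ rounds. If $A(\cdot,p_s)$ is already known, it suffices to evaluate the normalized difference $p_t-p_s$, which costs $\|p_t-p_s\|_1^2/\eps^2$. Arranging the differences in a binary tree, the total cost is about $V/\eps^2$. Here $V$ is the \emph{quadratic variation} of the path: the largest sum of squared displacements over non-overlapping time intervals. We therefore need $V=\wt O(1)$. The usual analysis of MWU controls only intervals of length one.

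\paragraph{MWU with lags} We regularize $p_t$ toward all of $p_{t-1},p_{t-2},p_{t-4},\ldots$, giving lag $2^j$ a weight of about $2^{-j}$. The mean lag is $O(\log T)$, so the regret grows only by logarithmic factors. In return, the regret bound gains a negative movement term for every lag, and together these terms dominate $V$:
\[
\text{Regret}\le \wt O(\sqrt T)-\wt\Omega(\sqrt T)\cdot V.
\]
Against approximate best responses the regret is at least $-\eps T$, and hence $V=\wt O(1)$. The same negative term absorbs adversarial errors in the loss vectors. A block of $L$ rounds only has to be evaluated with tolerance $L^{-1/2}$.

\paragraph{Remove the weights} A weight that depends on the whole history is expensive to recompute. Under recursive width reduction, the weights used in a short window of time depend only on that window, so crude estimates determine them. We recompute them when needed, draw a few objectives from them and discard them. What remains is to show that a solution which satisfies the drawn objectives has small expected \emph{positive} violation under the weights. For multi-distribution learning, we replace the test of \cite{Pen24} over all $2^k$ subsets by a test on batches of geometrically increasing sizes. This test uses $\wt O(d/\eps^2)$ examples and does not need the optimal loss. For matrix games, we run a no-regret algorithm on the drawn actions.

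\subsection{Related work}

The idea that best responses keep the MWU weights from wandering is due to \cite{ZZC24}, who bound $\sum_i\max_tp_t(i)$ in order to reuse samples. Haghtalab, Montasser and Qiao \cite{HMQ25} build on that bound to reduce the number of sampling rounds. Asi et al.\ \cite{AFK26} use negative regret to limit the number of distinct experts that an online learner follows. Negative movement terms at lag one are standard \cite{SALS15}. Estimating differences of iterates is the basis of variance reduction for games \cite{CJST19}, and our binary tree is that of \cite{DNPR10}.

For finite $\mH$, one can debias the oracle by multilevel Monte Carlo \cite{ACJ21} and run MWU for both players. This pays a factor $\log|\mH|$, which is the obstacle identified in \cite{AHZ23}. With exact answers, evaluation queries are matrix-vector products. There $\wt O(\eps^{-2/3})$ queries suffice if logarithmic factors in both dimensions are allowed \cite{KOS26}; see \cite{Tsu26} for dimension-dependent lower bounds. Theorem \ref{thm:lower} uses a resisting oracle in the style of \cite{NY83}. We do not prove it for randomized algorithms.

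Recursive width reduction was introduced by Peng and Zhang \cite{PZ23} for online learning in small memory. In their model each loss vector is seen once, and an adaptive adversary forces memory $\wt\Omega(\sqrt k)$ \cite{PR23}. We avoid this barrier because past losses can be evaluated again. Drawing constraints according to multiplicative weights goes back to Clarkson \cite{Cla95}. For realizable continual learning, Chen, Papadimitriou and Peng \cite{CPP22} show that logarithmically many passes remove the polynomial dependence of the memory on $k$. Theorem \ref{thm:memory} shows that the agnostic case needs about $1/\eps$ passes.

\section{Preliminary}
\label{sec:pre}

We assume $k\ge2$, $d\ge1$ and $\eps,\delta\in(0,1)$. Let $\Delta_k$ be the distributions over $[k]$, and let $\Delta(\mH)$ be the finitely supported distributions over $\mH$. We write $x_+=\max\{x,0\}$. The notation $\wt O$ hides polylogarithmic factors in the numerical parameters, including $k$ and $1/\delta$. An arithmetic operation takes unit time, and a number or an index takes one word.

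\begin{definition}[Evaluation queries]
For $p\in\Delta_k$, the query $\Row(p,\alpha)$ returns a function $G:\mH\to\R$ with $|G(h)-A(h,p)|\le\alpha$ for all $h$. For $f\in\Delta(\mH)$, the query $\Col(f,\alpha)$ returns $y\in\R^k$ with $|y_i-A(f,i)|\le\alpha$ for all $i$. Each query costs $\alpha^{-2}$, and computation on the answers is free.
\end{definition}

In multi-distribution learning, $\mH$ is a class of binary classifiers of VC dimension $d$. For a possibly randomized classifier $f$, let $\ell_i(f)=\Pr_{(x,y)\sim\D_i}[f(x)\ne y]$. Let $\OPT=\min_{h\in\mH}\max_i\ell_i(h)$, attained by $h^*$.

\begin{definition}[Multi-distribution learning in passes]
An $(\eps,\delta)$-learner outputs $f$ with $\max_i\ell_i(f)\le\OPT+\eps$ with probability at least $1-\delta$. In each pass it visits $\D_1,\ldots,\D_k$ in order and draws samples from the current distribution. Its memory is the state that it keeps from one sample to the next.
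\end{definition}

We use the following known results, with the usual measurability conventions.

\begin{lemma}[Sauer--Shelah lemma and $\eps$-nets \cite{Sau72,BEHW89}]
\label{lem:net}
A family of sets of VC dimension $D\ge1$ has at most $(eN/D)^D$ traces on $N\ge D$ points. For $\gamma,\delta\le1/2$, a sample of $O((D\log(1/\gamma)+\log(1/\delta))/\gamma)$ i.i.d.\ points hits every set of the family that has probability at least $\gamma$, with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Pointer chasing \cite{Yeh20}]
\label{lem:pointer}
Alice holds $\phi:[w]\to[w]$ and Bob holds $\psi:[w]\to[w]$. Let $z_0=1$, $z_1=\phi(z_0)$, $z_2=\psi(z_1)$, and so on. Every randomized protocol that computes the parity of $z_s$ with probability $2/3$ using at most $s-1$ messages communicates $\Omega(w/s)-O(s\log w)$ bits.
\end{lemma}

\section{The reduction framework}
\label{sec:reduction}

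The reduction is given in Algorithm \ref{algo:solve}. For $T=2^J$, define
\[
\beta_j=2^{-j-1}\ \ (0\le j<J),\qquad \beta_J=2^{-J},\qquad \Lambda=\sum_{j=0}^J\beta_j2^j=\frac J2+1 .
\]
The weights $\beta_j$ sum to one. Let $T$ be the least power of two with $10\Lambda^2\sqrt{\ln k/T}\le\eps/2$. By minimality,
\begin{equation}
\label{eq:T}
\eps\sqrt{T/\ln k}\le29\Lambda^2,\qquad\Lambda=O\big(\log(2+\eps^{-1}\log k)\big).
\end{equation}
Set $\eta=\sqrt{\ln k/T}/(4\Lambda)$ and $\sigma=\eps/(6(J+1))$. For $t\ge1$, let $\low(t)$ be the largest power of two dividing $t$, and let $t^-=t-\low(t)$. The algorithm maintains an estimate $G_t$ of $A(\cdot,p_t)$ and an estimate $\wh S_t$ of $\sum_{s\le t}A(h_s,\cdot)$. Each is obtained by correcting the estimate from time $t^-$.

\begin{algorithm}[!htbp]
\caption{$\textsc{Solve}(\eps)$}
\label{algo:solve}
\begin{algorithmic}[1]
\State For $t\le0$, let $\theta_t=0\in\R^k$ and let $p_t$ be uniform
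\State $G_0\gets\Row(p_0,\sigma)$, \ $\wh S_0\gets0$
\For{$t=1,2,\ldots,T$}
\State Choose $h_t$ with $G_{t-1}(h_t)\le\inf_hG_{t-1}(h)+\eps/6$
\State $f_t\gets$ the uniform mixture of $h_{t^-+1},\ldots,h_t$
\State $\wh S_t\gets\wh S_{t^-}+\low(t)\cdot\Col(f_t,\low(t)^{-1/2})$, \ $\wh g_t\gets\wh S_t-\wh S_{t-1}$ \label{line:col}
\State $\theta_t\gets\sum_{j=0}^J\beta_j\theta_{t-2^j}+\eta\wh g_t$, \ $p_t(i)\propto\exp(\theta_t(i))$ \Comment{MWU with lags}
\If{$t<T$}
\State Write $p_t-p_{t^-}=\frac{\mu_t}2(q-q')$, where $\mu_t=\|p_t-p_{t^-}\|_1$ and $q,q'\in\Delta_k$
\State $G_t\gets G_{t^-}+\frac{\mu_t}2\big(\Row(q,\sigma/\mu_t)-\Row(q',\sigma/\mu_t)\big)$ \Comment{No query if $\mu_t=0$} \label{line:row}
\EndIf
\EndFor
\State \Return $f=\frac1T\sum_{t\in[T]}h_t$ and $p=\frac1T\sum_{t\in[T]}p_{t-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Define the quadratic variation
\[
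V=\max\Big\{\sum_r\|p_{t_r}-p_{s_r}\|_1^2\ :\ 0\le s_1<t_1\le s_2<t_2\le\cdots\le T\Big\}.
\]
Our goal is the following lemma.

\begin{lemma}[Guarantee of $\textsc{Solve}$]
\label{lem:solve}
For all valid answers to the queries, $\gap(f,p)\le\eps$ and $V\le116\Lambda^2\ln k$.
\end{lemma}

We first show that the movements at dyadic lags control $V$.

\begin{lemma}
\label{lem:variation}
We have $V\le4\Lambda\sum_{t\in[T]}\sum_{j=0}^J\beta_j\|p_t-p_{t-2^j}\|_1^2$.
\end{lemma}
\begin{proof}
Let $D^j_u=p_u-p_{u-2^j}$, which is zero for $u\le0$. For $0\le t\le T$, let $M^j_t$ be the average of $p_u$ over $u\in(t-2^j,t]$. Then $M^0_t=p_t$, and
\[
M^j_t-M^{j+1}_t=\beta_j\sum_{u\in(t-2^j,t]}D^j_u\quad(j<J),\qquad M^J_t-p_0=\beta_J\sum_{u\in(t-2^J,t]}D^J_u .
\]
The second identity holds since $p_{u-2^J}=p_0$ for $u\le T$. Adding these identities gives
\[
p_t-p_0=\sum_{j=0}^J\beta_j\sum_{u\in(t-2^j,t]}D^j_u .
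\]
For $s<t$, let $U_j(s,t)$ be the symmetric difference of $(s-2^j,s]$ and $(t-2^j,t]$. It has at most $2^{j+1}$ elements, so the Cauchy--Schwarz inequality gives
\[
\|p_t-p_s\|_1^2\le\Big(\sum_j\beta_j\sum_{u\in U_j(s,t)}\|D^j_u\|_1\Big)^2\le2\Lambda\sum_j\beta_j\sum_{u\in U_j(s,t)}\|D^j_u\|_1^2 .
\]
Moreover, $U_j(s,t)\subseteq(s,t]\cup(s-2^j,t-2^j]$. Hence, for non-overlapping intervals and a fixed $j$, each $u$ lies in at most two of the sets $U_j(s_r,t_r)$. Summing over $r$ finishes the proof.
\end{proof}

The next lemma holds for arbitrary vectors $\wh g_t$.

\begin{lemma}[Guarantee of MWU with lags]
\label{lem:lags}
For every $u\in\Delta_k$,
\[
\eta\sum_{t\in[T]}\langle\wh g_t,u-p_t\rangle\le\Lambda\ln k-\frac V{8\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $K_t=\KL(u\|p_t)$. The vectors $\theta_t-\theta_s$ and $\ln(p_t/p_s)$ differ by a constant vector, so
\[
\langle\theta_t-\theta_s,u-p_t\rangle=K_s-K_t-\KL(p_t\|p_s).
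\]
Since $\eta\wh g_t=\sum_j\beta_j(\theta_t-\theta_{t-2^j})$, we get
\[
\eta\sum_{t\in[T]}\langle\wh g_t,u-p_t\rangle=\sum_j\beta_j\sum_{t\in[T]}(K_{t-2^j}-K_t)-\sum_j\beta_j\sum_{t\in[T]}\KL(p_t\|p_{t-2^j}).
\]
We have $K_t\ge0$ for all $t$ and $K_t\le\ln k$ for $t\le0$. So the first double sum telescopes to at most $\sum_j\beta_j2^j\ln k=\Lambda\ln k$. The second is at least $V/(8\Lambda)$, by Pinsker's inequality and Lemma \ref{lem:variation}.
\end{proof}

We now pass to the true loss vectors $g_t=A(h_t,\cdot)\in[0,1]^k$.

\begin{lemma}[Regret under adversarial errors]
\label{lem:regret}
For every $u\in\Delta_k$,
\[
\sum_{t\in[T]}\langle g_t,u-p_{t-1}\rangle\le10\Lambda^2\sqrt{T\ln k}-\frac V4\sqrt{\frac T{\ln k}} .
\]
\end{lemma}
\begin{proof}
Let $E_t=\wh S_t-\sum_{s\le t}g_s$ and $e_t=E_t-E_{t^-}$. By Line \ref{line:col}, $\|e_t\|_\infty\le\sqrt{\low(t)}$. Unrolling the recursion, $E_t$ is the sum of $e_s$ over all $s\ge1$ with $s\le t<s+\low(s)$. In particular, $E_T=e_T$. Therefore
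\begin{align*}
\sum_{t\in[T]}\langle\wh g_t-g_t,u-p_t\rangle
&=\langle E_T,u-p_T\rangle+\sum_{t=1}^{T-1}\langle E_t,p_{t+1}-p_t\rangle\\
&=\langle e_T,u-p_T\rangle+\sum_{s=1}^{T-1}\langle e_s,p_{s+\low(s)}-p_s\rangle .
\end{align*}
The first step is summation by parts, using $\wh g_t-g_t=E_t-E_{t-1}$. The second step collects the terms containing $e_s$, which telescope.

Fix $j<J$ and consider the indices $s$ with $\low(s)=2^j$. The intervals $[s,s+2^j]$ do not overlap, and $\sum_s\|e_s\|_\infty^2\le T$. By the Cauchy--Schwarz inequality, these indices contribute at most $\sqrt{TV}$ in absolute value. The whole expression thus has absolute value at most $2\sqrt T+J\sqrt{TV}$. In the same way, $\sum_t\langle g_t,p_t-p_{t-1}\rangle\le\sqrt{TV}$. Hence
\begin{align*}
\sum_{t\in[T]}\langle g_t,u-p_{t-1}\rangle
&\le\frac{\Lambda\ln k}\eta-\frac V{8\Lambda\eta}+2\Lambda\sqrt{TV}+2\sqrt T\\
&\le\frac{\Lambda\ln k}\eta+16\Lambda^3\eta T+2\sqrt T-\frac V{16\Lambda\eta}.
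\end{align*}
The first step follows from Lemma \ref{lem:lags} and $J+1\le2\Lambda$, and the second from the AM--GM inequality. By the choice of $\eta$, each of the first two terms equals $4\Lambda^2\sqrt{T\ln k}$, and the last equals $\frac V4\sqrt{T/\ln k}$. Finally, $2\sqrt T\le2\Lambda^2\sqrt{T\ln k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solve}]
Each application of Line \ref{line:row} adds error at most $\sigma$, and the sequence $t,t^-,(t^-)^-,\ldots$ reaches zero within $J$ steps. So $G_t$ is uniformly within $(J+1)\sigma=\eps/6$ of $A(\cdot,p_t)$. It follows that $A(h_t,p_{t-1})\le A(h,p_{t-1})+\eps/2$ for every $h$, and therefore
\[
\sum_{t\in[T]}\langle g_t,p_{t-1}\rangle\le T\inf_hA(h,p)+\frac{\eps T}2 .
\]
Also $\max_u\sum_t\langle g_t,u\rangle=T\max_iA(f,i)$. Lemma \ref{lem:regret} and the choice of $T$ now give
\[
T\cdot\gap(f,p)\le\eps T-\frac V4\sqrt{\frac T{\ln k}} .
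\]
This proves $\gap(f,p)\le\eps$. The gap is never negative, so it also proves $V\le4\eps\sqrt{T\ln k}$. By Eq.~\eqref{eq:T}, this is at most $116\Lambda^2\ln k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:sample}]
The column queries cost $\sum_{t\in[T]}\low(t)=\Lambda T$. For each of the $J$ values of $\low(t)$ with $t<T$, the intervals $[t^-,t]$ do not overlap. Hence the row queries cost
\[
\sigma^{-2}\Big(1+2\sum_{t<T}\mu_t^2\Big)\le\sigma^{-2}(1+2JV).
\]
Both costs are $O(\Lambda^5\eps^{-2}\ln k)$, by Eq.~\eqref{eq:T} and Lemma \ref{lem:solve}. This proves the theorem.

For the corollary, answer queries of tolerance at least one by zero. Answer each of the at most $3T$ other queries with failure probability $\delta/3T$. Their tolerances satisfy $\sum\alpha^{-\kappa}\le(\sum\alpha^{-2})^{\kappa/2}$, which gives the claimed number of samples.
\end{proof}

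\section{Width reduction without stored weights}
\label{sec:memory}

Theorem \ref{thm:games} and the upper bound in Theorem \ref{thm:memory} rest on a one-sided form of the recursion in \cite{PZ23,Pen24}. Let $b=\lceil\ln k\rceil+2$. Fix integers $m\ge2$ and $L\ge1$ and a number $B_0\ge1$, and let $T=m^L$ and $B_l=B_0b^l$.

For $0\le l\le L$, partition $[T]$ into consecutive \emph{windows of level $l$}, each of length $m^l$. The windows form an $m$-ary tree with at most $2T$ nodes. For a window $W$ of level $l<L$, let $W^-$ be the part of its parent that comes before $W$. Given vectors $v_1,\ldots,v_T\in[-1,1]^k$, define
\[
R_i(W)=\sum_{t\in W}v_t(i),\qquad q_W(i)\propto\exp\big(R_i(W^-)/B_l\big).
\]
The distribution $q_W\in\Delta_k$ does not change if we add a constant vector to some $v_t$.

\begin{lemma}[One-sided width reduction]
\label{lem:width}
Suppose that every window $W$ of every level $l<L$ satisfies
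\begin{equation}
\label{eq:onesided}
\max_iR_i(W)\le B_l\quad\Longrightarrow\quad\E_{i\sim q_W}[R_i(W)_+]\le B_l/m .
\end{equation}
Then $\max_iR_i([T])\le B_L$.
\end{lemma}
\begin{proof}
We show by induction on $l$ that $\max_iR_i(W)\le B_l$ for all windows of level $l$. This is clear for $l=0$. Let $P$ be a window of level $l+1$, and follow the potential $\sum_i\exp(R_i(I)/B_l)$ as the prefix $I$ of $P$ grows by one child at a time. It starts at $k$. Adding a child $W$ multiplies it by
\[
\E_{i\sim q_W}\big[e^{R_i(W)/B_l}\big]\le1+\frac2{B_l}\E_{i\sim q_W}[R_i(W)_+]\le1+\frac2m .
\]
The first step uses the induction hypothesis and $e^x\le1+2x_+$ for $x\le1$. The second step is Eq.~\eqref{eq:onesided}. The final potential is at most $ke^2$, so $R_i(P)\le B_l(\ln k+2)\le B_{l+1}$.
\end{proof}

\subsection{Multi-distribution learning}

Fix an integer $r\ge2$ with $1/(r-1)\le c$. Take $m=b^r$ and $B_0=1$, and let
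\[
\alpha_l=B_l/m^l=b^{-(r-1)l}.
\]
Let $L$ be the least integer with $\alpha_L\le\eps$. Let $\lambda=C\log(dk/\eps\delta)$, where $C$ is a sufficiently large constant depending on $r$.

\vspace{2mm}
{\bf\noindent The filter \ \ } Given $q\in\Delta_k$ and $\tau\in[\eps/2m,1]$, set $F=\lceil\log_2(4/\tau)\rceil$. For $j\in[F]$, let
\[
\zeta_j=2^{-j},\qquad\gamma_j=\frac\tau{16F\zeta_j},\qquad n_j=\lceil\lambda/\zeta_j^2\rceil,\qquad N_j=\lceil d\lambda^2/\gamma_j\rceil .
\]
A \emph{batch of scale $j$} is obtained by drawing $i\sim q$ and then $n_j$ examples from $\D_i$. The procedure $\textsc{Filter}(q,\tau)$ draws $N_j$ independent batches of each scale $j$. The \emph{score} of $h$ on a batch of scale $j$ is its empirical error minus $\zeta_j$. Since $\zeta_j>\tau/8$, the total number of examples is $\sum_jN_jn_j=\wt O(d/\tau^2)$.

\begin{lemma}[Guarantee of $\textsc{Filter}$]
\label{lem:filter}
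Except with probability $e^{-\lambda}(F+\sum_jN_j)$, both of the following hold.
\begin{itemize}
\item All scores of $h^*$ are at most $\OPT$.
\item Every $h\in\mH$ whose scores are all at most $\OPT$ satisfies $\E_{i\sim q}[(\ell_i(h)-\OPT)_+]\le\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Say that $h$ \emph{fails} a batch if its score exceeds $\OPT$. By Hoeffding's inequality, $h^*$ fails a given batch with probability at most $e^{-2\lambda}$. A union bound gives the first claim.

Fix $j$. For each $h$, consider the set of batches of scale $j$ that $h$ fails. On $N\ge d$ batches these sets have at most $(eNn_j/d)^d$ traces, so their VC dimension is $O(d\log(2n_j))$. By Lemma \ref{lem:net} and the choice of $N_j$, the following holds with probability at least $1-e^{-\lambda}$: every $h$ that fails none of the $N_j$ batches fails a fresh batch with probability at most $\gamma_j$.

Let $h$ fail no batch, and write $X_i=\ell_i(h)-\OPT$. If $X_i>2\zeta_j$, then $h$ fails a fresh batch from $\D_i$ with probability at least $1/2$, again by Hoeffding's inequality. Hence $\Pr_{i\sim q}[X_i>2\zeta_j]\le2\gamma_j$ for every $j$. Splitting the range of $X_i$ into the intervals $(2\zeta_j,4\zeta_j]$, we obtain
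\[
\E_{i\sim q}[(X_i)_+]\le2\zeta_F+\sum_{j\in[F]}4\zeta_j\cdot2\gamma_j\le\frac\tau2+\frac\tau2 .\qedhere
\]
\end{proof}

{\bf\noindent Open a window \ \ } We apply Lemma \ref{lem:width} to $v_t(i)=\ell_i(h_t)-\OPT$, where $h_t$ is the hypothesis chosen in round $t$. At the start of a window $W$ of level $l<L$, the procedure $\textsc{Open}(W)$ makes two passes.

In the first pass, it draws $\lceil\lambda(4m/\alpha_l)^2\rceil$ fresh examples from each $\D_i$ and keeps a running empirical estimate $a_i$ of $\sum_{t\in W^-}\ell_i(h_t)/B_l$. These estimates define $\wh q_W(i)\propto e^{a_i}$, which is never stored. Instead, the procedure keeps one index for each batch of $\textsc{Filter}(\wh q_W,\alpha_l/2m)$, along with the running sum of the $e^{a_i}$. On leaving $\D_i$, it replaces each index by $i$ independently with probability $e^{a_i}/\sum_{i'\le i}e^{a_{i'}}$, and then forgets $a_i$. Given the estimates, the final indices are independent draws from $\wh q_W$. In the second pass, it draws and stores the batches.

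\begin{algorithm}[!htbp]
\caption{$\textsc{StreamLearner}(\mH,\D_1,\ldots,\D_k)$}
\label{algo:stream}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots,T$}
\State Run $\textsc{Open}(W)$ for every window $W$ of level less than $L$ that starts at $t$
\State $h_t\gets$ a hypothesis in $\mH$ that minimizes the largest score over all stored batches
\State Delete the batches of every window that ends at $t$
\EndFor
\State \Return $f=\frac1T\sum_{t\in[T]}h_t$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:memory}]
We analyze Algorithm \ref{algo:stream}. Since $|W^-|/B_l\le m/\alpha_l$, each estimate $a_i$ has error at most $1/4$, except with probability $2e^{-2\lambda}$. The total number of estimates and batches is at most $\lambda^2\cdot\mathrm{poly}(dk/\eps)$. So with probability at least $1-\delta$, all estimates are accurate and the conclusion of Lemma \ref{lem:filter} holds for every window. We condition on this event. It implies $q_W\le e^{1/2}\wh q_W\le2\wh q_W$ coordinatewise.

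All scores of $h^*$ are at most $\OPT$, so the same is true of $h_t$ on the batches stored in round $t$. For a window $W$ of level $l<L$, Lemma \ref{lem:filter} then gives
\[
\E_{i\sim q_W}[R_i(W)_+]\le2\sum_{t\in W}\E_{i\sim\wh q_W}[v_t(i)_+]\le2m^l\cdot\frac{\alpha_l}{2m}=\frac{B_l}m .
\]
By Lemma \ref{lem:width}, $\max_i\ell_i(f)\le\OPT+B_L/T\le\OPT+\eps$.

It remains to count resources. Note that $m=\wt O(1)$. Level $l$ has $m^{L-l}$ windows, and each draws $\wt O((d+k)/\alpha_l^2)$ samples. Using $r\le2(r-1)$ and the minimality of $L$,
\[
m^{L-l}\alpha_l^{-2}=b^{r(L-l)+2(r-1)l}\le b^{2(r-1)L}\le m^2/\eps^2 .
\]
So the total number of samples is $\wt O((d+k)/\eps^2)$. The minimality of $L$ also gives $T\le m\eps^{-r/(r-1)}=\wt O(\eps^{-1-c})$, and there are at most $4T$ passes. At any time, one window of each level $l<L$ is open. It holds $\wt O(d/\alpha_l^2)$ examples and numbers, and $\alpha_l>\eps$.
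\end{proof}

\subsection{Matrix games}

We prove a general statement about online learning. Let $U:[k]\times\Z\to[0,1]$ be a gain function that can be evaluated in unit time, where $\Z$ is a finite set of at least two outcomes. In round $t$, the learner plays $x_t\in\Delta_k$. An adversary, who may see the learner's state, then announces $z_t\in\Z$. The regret is $\max_i\sum_t(U(i,z_t)-U(x_t,z_t))$.

\begin{lemma}[No regret in the space of the history]
\label{lem:online}
There is a learner that, over $T$ rounds, has regret $\wt O(\sqrt T)$ with probability $1-\delta$, runs in total time $\wt O(kT)$ and uses space $\wt O(T\log|\Z|)$. The hidden factors are polylogarithmic in $k$, $T$, $\log|\Z|$ and $1/\delta$.
\end{lemma}
\begin{proof}
If $k\le T\log|\Z|$, ordinary MWU has these guarantees, so assume otherwise. Take $m=b^2$. We may assume $T=m^L$, by appending rounds with a dummy outcome that gives every expert gain zero. This increases $T$ by a factor of at most $m$. Let $v_t(i)=U(i,z_t)-U(x_t,z_t)$, and set
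\[
M_l=\big\lceil2m\big(m^l\ln|\Z|+\ln(2T/\delta)\big)\big\rceil,\qquad N=\sum_{l<L}m^{L-l}M_l,\qquad B_0=6m\ln N .
\]

{\bf\noindent The learner \ \ } It stores the past outcomes. At the start of a window $W$ of level $l<L$, it draws a \emph{pool} of $M_l$ independent experts from $q_W$. Each draw becomes an entry $e$ with expert $i_e$, rate $\eta_e=1/(2b^l)$ and weight $w_e=1$. The entry is deleted at the end of $W$. In round $t$, the strategy $x_t$ is the law of $i_e$ when a current entry $e$ is chosen with probability proportional to $\eta_ew_e$. Each current weight is then multiplied by $1+\eta_ev_t(i_e)$. This is a standard sleeping-experts update \cite{BM07,DGS15}.

\vspace{2mm}
{\bf\noindent Regret to the pool \ \ } By the definition of $x_t$, we have $\sum_e\eta_ew_ev_t(i_e)=0$. So the update preserves the total weight, and no weight ever exceeds the total number of entries $N$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every entry $e$ of $W$ satisfies
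\begin{equation}
\label{eq:pool}
R_{i_e}(W)\le\frac{\ln N}{\eta_e}+\eta_em^l\le3b^l\ln N=\frac{B_l}{2m}.
\end{equation}

{\bf\noindent Regret to all experts \ \ } Condition on the history before $W$, and fix a sequence $z\in\Z^W$. Let $\Gamma(i)=\sum_{t\in W}U(i,z_t)$. Let $y$ be the largest number with $\Pr_{i\sim q_W}[\Gamma(i)\ge y]\ge1/2m$, so that $\Pr_{i\sim q_W}[\Gamma(i)>y]<1/2m$. The pool contains an expert with $\Gamma(i)\ge y$, except with probability
\[
e^{-M_l/2m}\le|\Z|^{-|W|}\cdot\delta/2T .
\]
By a union bound, with probability at least $1-\delta$ this holds for all windows and all sequences, including the sequence that the adversary chooses. For that sequence, $R_i(W)-\Gamma(i)$ does not depend on $i$. So Eq.~\eqref{eq:pool} gives $\Pr_{i\sim q_W}[R_i(W)>B_l/2m]<1/2m$. If also $\max_iR_i(W)\le B_l$, then
\[
\E_{i\sim q_W}[R_i(W)_+]\le\frac{B_l}{2m}+\frac1{2m}\cdot B_l=\frac{B_l}m .
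\]
By Lemma \ref{lem:width}, the regret is at most $B_L=B_0\sqrt T$.

\vspace{2mm}
{\bf\noindent Time and space \ \ } The unnormalized weight of one expert under $q_W$ can be computed from the stored outcomes in time $O(m^{l+1})$. To draw a pool, scan the experts once to find the normalizing constant. Then sort $M_l$ uniform numbers in $[0,1]$, and scan again to match them with the cumulative probabilities. This takes space $O(M_l)$ and time $\wt O(km^{l+1}+M_l)$, which sums to $\wt O(kT)$ over all windows. There are $\sum_lM_l=\wt O(T\log|\Z|)$ current entries. This gives the space bound, and updating the entries takes time $\wt O(k)$ per round.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:games}]
Both players run the learner of Lemma \ref{lem:online} with $k=n$ and $\Z=[n]$. The row player has gain $1-A(i,j)$ and strategy $x_t$, and the column player has gain $A(i,j)$ and strategy $y_t$. In each round we draw $i_t\sim x_t$ and $j_t\sim y_t$, and give each player the other's action as the outcome. Let $f$ and $p$ be the empirical distributions of $(i_t)$ and $(j_t)$. Adding the two regret bounds gives
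\[
T\cdot\gap(f,p)\le\wt O(\sqrt T)+\sum_{t\in[T]}\big(A(i_t,y_t)-A(x_t,j_t)\big).
\]
The last sum is a martingale with increments in $[-1,1]$, so it is $\wt O(\sqrt T)$ with high probability by Azuma's inequality. It suffices to take $T=\wt O(1/\eps^2)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We first show that the queries of Algorithm \ref{algo:solve} are needed at every accuracy.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Call a query \emph{accurate} if its tolerance is less than $\alpha$. Suppose the algorithm always makes at most $Q-1$ accurate queries, where $Q\le\sqrt k/12$. We show that $Q\ge\frac18(\alpha/\eps)^2\ln k$.

We build the game during the execution. Each row $h$ is eventually assigned a vector $v\in[-1,1]^k$, and then $A(h,\cdot)=\frac12+\alpha v$. We answer the queries as follows.
\begin{itemize}
\item A query that is not accurate is answered by the constant $1/2$.
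\item An accurate row query is answered exactly on the assigned rows, and by $1/2$ on the others.
\item At an accurate column query, we create a new vector and assign it to all unassigned rows in the support of the query. We then answer exactly.
\end{itemize}
When the algorithm outputs $(f,p)$, we treat $p$ as an accurate row query. We then create a last vector and assign it to the infinitely many remaining rows. At most $Q$ vectors $v_1,v_2,\ldots$ are created.

Let $\rho=\min\{1,\sqrt{\ln k/2Q}\}$. Let $w_0$ be the all-ones vector and $w_s=w_{s-1}(1+\rho v_s)$, where products of vectors are coordinatewise. We take $v_s$ to be a vertex of the polytope of all $v\in[-1,1]^k$ that are orthogonal to the earlier accurate row queries, to $w_{s-1}$, to $w_{s-1}^2$, and to $w_{s-1}v_r$ for all $r<s$. The first of these conditions makes all our answers valid. There are at most $3Q$ equations, so all but at most $3Q$ coordinates of $v_s$ are $\pm1$. The other conditions give
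\[
\sum_iw_s(i)=k,\qquad\|w_s\|_2^2\le(1+\rho^2)^sk\le k^{3/2},\qquad\langle w_s,v_r\rangle=\langle w_r,v_r\rangle\quad(r\le s).
\]
Moreover,
\[
\langle w_r,v_r\rangle=\rho\sum_iw_{r-1}(i)v_r(i)^2\ge\rho\Big(k-\sqrt{3Qk^{3/2}}\Big)\ge\frac{\rho k}2 .
\]
The second step applies the Cauchy--Schwarz inequality to the coordinates where $v_r$ is not $\pm1$. The last step uses $Q\le\sqrt k/12$.

Dividing the final $w_s$ by $k$, we get a distribution against which every row has loss at least $1/2+\alpha\rho/2$. Hence $\max_iA(f,i)\ge1/2+\alpha\rho/2$. The last vector is orthogonal to $p$, so $\inf_hA(h,p)\le1/2$. Correctness of the algorithm forces $\rho\le2\eps/\alpha<1$, which gives the claimed bound on $Q$.
\end{proof}

Finally, we show that about $1/\eps$ passes are needed in small memory. The proof allows the learner to output any randomized classifier.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:memory}]
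Let $s=\lfloor1/(10\eps)\rfloor$ and $w=\lfloor(k-2)/(s+1)\rfloor$. We may assume $w\ge2$, as otherwise the bound is vacuous. The domain is $\{0,\ldots,s+1\}\times[w]$, viewed as $s+2$ layers. Let $o=(0,1)$. The class $\mH$ consists of the functions that equal one at $o$ and at exactly one point of each layer. Its VC dimension is at most $s+1\le1/\eps$.

Take an instance $(\phi,\psi)$ of Lemma \ref{lem:pointer}. For $j<s$, let $\pi_j=\phi$ if $j$ is even and $\pi_j=\psi$ if $j$ is odd. Let $\pi_s(a)=1+(a\bmod2)$ and $z_{s+1}=\pi_s(z_s)$. We use the following distributions over labeled points.
\begin{itemize}
\item \textbf{Start.} Mass $3/4$ on $(o,1)$ and mass $1/4$ on $(o,0)$.
\item \textbf{Step $(j,a)$}, for $0\le j\le s$ and $a\in[w]$. Mass $1/2$ on $(o,1)$, and mass $1/4$ on each of $((j,a),0)$ and $((j+1,\pi_j(a)),1)$.
\item \textbf{End.} Mass $1/2$ on $(o,1)$, and mass $1/4$ on each of $((s+1,1),0)$ and $((s+1,2),0)$.
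\end{itemize}
We add copies of the start distribution until there are $k$ distributions. The indicator of the path $\{(j,z_j)\}_j$ has error at most $1/4$ on each of them, so $\OPT\le1/4$.

Let $f$ have error at most $1/4+\eps$ on all of them, and let $f(x)$ denote its probability of predicting one at $x$. The three kinds of distributions give, in order,
\[
f(o)\ge1-2\eps,\qquad f(j+1,\pi_j(a))\ge f(j,a)-4\eps,\qquad f(s+1,1)+f(s+1,2)\le1+4\eps .
\]
Following the path, $f(s+1,z_{s+1})\ge1-2\eps-4\eps(s+1)>1/2+4\eps$. The other one of $f(s+1,1)$ and $f(s+1,2)$ is then less than $1/2$. So $f$ determines the parity of $z_s$.

Order the distributions so that those depending on $\phi$ come before those depending on $\psi$. Alice and Bob can simulate a learner with $P$ passes and $S$ bits of memory by exchanging its state. Including a last message with the answer, they send $2P$ messages of at most $S+1$ bits each. If $P\le1/(25\eps)$, then $2P\le s-1$. Lemma \ref{lem:pointer} gives $s(S+1)\ge\Omega(w/s)-O(s\log w)$, and hence $S\ge\Omega(\eps^3k)-O(\log k)$.
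\end{proof}

\end{document}
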